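# On the best rate of convergence of efficiently computable classification rules under a margin condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study classification when the a posteriori probability belongs to a convex class with entropy exponent $\rho$, a margin condition with exponent $\alpha$ holds, and the distribution of the feature vector is otherwise arbitrary. Exhaustive search attains the minimax rate $n^{-(1+\alpha)/(2+\alpha+\rho)}$. We determine the best rate which can be guaranteed by rules that access the class through convex optimization. It is $n^{-(1+\alpha)/\beta}$, where
$$\beta=\max\{2,\rho\}+\alpha\cdot\max\{1,\rho\}+\rho .$$
A new plug-in rule attains this rate up to logarithmic factors, using polynomially many linear optimizations. Any improvement of the exponent requires more than $\exp(n^{\zeta})$ convex optimizations for some $\zeta>0$. Thus convex programming yields the minimax exponent for all convex classes if and only if $\rho\le1$. Under the planted clique conjecture the same threshold holds for explicitly given classes and arbitrary polynomial time algorithms.

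*Key words and phrases:* classification, margin condition, plug-in classifiers, rate of convergence, oracle complexity, planted clique.

## 1 Introduction

Let $\mathcal D_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$ consist of independent copies of an $\mathbb R^d\times\{0,1\}$-valued pair $(X,Y)$, and let $m(x)=\mathbf P\{Y=1|X=x\}$. It is convenient to work with $Z=2Y-1$ and its regression function $g=2m-1$. The Bayes classifier is $f^*=1_{\{g>0\}}$, and a rule $f_n$ constructed from $\mathcal D_n$ has the excess risk
$$\mathcal E(f_n)=\mathbf P\{f_n(X)\ne Y\}-\mathbf P\{f^*(X)\ne Y\}=\mathbf E\{|g(X)|\cdot1_{\{f_n(X)\ne f^*(X)\}}\}$$
(cf. Devroye, Györfi and Lugosi (1996), Theorem 2.2). Each estimate $g_n$ of $g$ yields a plug-in rule
$$f_n=1_{\{g_n>0\}}.\tag{1}$$

Under the margin condition
$$\mathbf P\{0<|g(X)|\le\delta\}\le\bar c\cdot\delta^\alpha\quad\text{for all }\delta>0\tag{2}$$
this rule satisfies
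$$\mathcal E(f_n)\le c\cdot\left(\mathbf E|g_n(X)-g(X)|^2\right)^{\frac{1+\alpha}{2+\alpha}}\tag{3}$$
(Audibert and Tsybakov (2007)). Suppose that $g$ lies in a convex class whose $s$-entropy in supremum norm is at most of order $s^{-\rho}$. For $(p,C)$-smooth functions on $[0,1]^d$ we have $\rho=d/p$. The least squares estimate over such a class solves a convex program. By (3) and the bounds of Birgé and Massart (1993), its plug-in rule has the rate
$$n^{-\frac{1+\alpha}{2+\alpha}\cdot\min\left\{\frac2{2+\rho},\frac1\rho\right\}}\tag{4}$$
(with a logarithmic factor if $\rho=2$). Bounds of this form for other convex losses were obtained by Blanchard, Lugosi and Vayatis (2003) and Bartlett, Jordan and McAuliffe (2006). The minimax rate is faster. Audibert and Tsybakov (2007) identified it as
$$n^{-\frac{1+\alpha}{2+\alpha+\rho}},\tag{5}$$
using a search through a covering of exponential size. They expected that procedures such as boosting would reach (5) as well.

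Kohler and Krzyżak (2007) pointed out the computational cost of this search and studied how far simple rules can improve on (4) without a density assumption. For $p\le1$ they proved the rate $n^{-(1+\alpha)/(3+\alpha+d/p)}$ for kernel and partitioning rules and, up to logarithms, for nearest neighbor rules. Csáji et al. (2023) obtained faster rates for partitioning rules under a further condition on the distribution of $X$. These results rely on the local structure of smooth functions. They leave open whether the gap between (4) and (5) comes from the analysis or is the price of efficient computation.

We answer this question for general convex classes. If a rule may solve polynomially many convex problems over the class, then the best rate it can guarantee is $n^{-(1+\alpha)/\beta}$, where
$$\beta=\begin{cases}2+\alpha+\rho&\text{if }\rho\le1,\\ 2+\alpha\rho+\rho&\text{if }1\le\rho\le2,\\ (2+\alpha)\cdot\rho&\text{if }\rho\ge2.\end{cases}\tag{6}$$
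In the first range this is the minimax rate (5). In the second it lies strictly between (4) and (5). In the third it equals (4), so the least squares plug-in rule cannot be improved. We also find the best exponent when $\mathbf P\{g(X)=0\}=0$, and we prove a lower bound for explicitly given classes.

The closest computational lower bound known to us is due to Diakonikolas et al. (2023). They showed that efficient statistical query algorithms for large margin halfspaces with random label noise need a sample size quadratic in the inverse excess risk, although a linear one suffices statistically.

Several of our tools have precedents. Correcting a fit by a linear transform of its residuals, chosen by convex programming, resembles the debiased Lasso (Javanmard and Montanari (2014)). Our criterion for choosing this transform is an offset complexity (Liang, Rakhlin and Sridharan (2015)). Lemma 1 is related to the finite rank approximation results of Pisier (1989, Chapter 9) and Li and Linde (1999), but we also have to control every diagonal entry. Refitting near the decision boundary appears in Balcan, Broder and Zhang (2007). Hiding a point from an oracle is a classical argument in convex geometry (cf. Brieden et al. (2001)). Planted clique reductions for statistical problems go back to Berthet and Rigollet (2013), and ours uses a rejection kernel as in Brennan, Bresler and Huleihel (2018).

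Section 2 contains the results and Section 3 their proofs.

## 2 Main results

We fix $\alpha,\rho,A>0$ and $\bar c\ge1$ and use the following assumptions.

**(A1)** The margin condition (2) holds.

**(A2)** $g\in\mathcal G$, where $\mathcal G$ is a convex class of measurable functions with values in $[-1,1]$ which is closed in supremum norm.

**(A3)** For every $s>0$ the class $\mathcal G$ can be covered by at most $\exp(A\cdot s^{-\rho})$ supremum norm balls of radius $s$.

A rule has access to $\mathcal G$ through an *oracle*. A *call* consists of finitely many points $z_1,\dots,z_k$ and a convex function $\Psi:\mathbb R^k\to\mathbb R$. The answer is some $h\in\mathcal G$ which minimizes $\Psi(h(z_1),\dots,h(z_k))$. The call is *linear* if $\Psi$ is linear. Minimizing an empirical convex loss over $\mathcal G$ is a single call, and a linear call corresponds to running the weak learner in boosting.

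A *rule with $Q$ calls* computes $f_n(x)$ from $\mathcal D_n$, $x$, random numbers and at most $Q$ adaptively chosen calls. It knows $\alpha,\rho,A,\bar c$, but has no other information about $\mathcal G$. Our upper bounds use only linear calls and hold for every oracle. Rules and oracles are assumed to be measurable. Constants $c,r>0$ depend only on $\alpha,\rho,A,\bar c$ and may change from line to line.

We now define our regression estimate, which has one parameter $\delta\in(0,1]$. Put $N=n+1$ and $t=\delta/\log(n+3)$. Given $x$, insert it into the list $X_1,\dots,X_n$ at a uniformly chosen position $i_0$, and call the new list $x_1,\dots,x_N$. Set $y_{i_0}=0$. At every other position toss a fair coin and set $y_i=0$ or $y_i=2Z$ accordingly, where $Z$ is the label of $x_i$. Define
$$K=\{(h(x_1),\dots,h(x_N)):h\in\mathcal G\},\qquad L=K-K,$$
$$\mathcal S=\{S\in\mathbb R^{N\times N}\text{ symmetric}:\ 0\preceq S\preceq I,\ S_{ii}\le t^2\text{ for all }i\}.$$
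Write $\langle u,v\rangle_S=u^T(I-S)v$ and $\|v\|_S^2=\langle v,v\rangle_S$. With a standard normal vector $G$ in $\mathbb R^N$, put
$$\Omega(S)=\mathbf E\max_{v\in L}\left(16\langle G,v\rangle_S-\|v\|_S^2\right).$$
This is a convex function of $S$. The estimate is computed in three steps.

1. Without using $y$, find $S\in\mathcal S$ which nearly minimizes $\Omega$, by the stochastic gradient method of Section 3.1.
2. Find $\tilde\theta\in K$ which minimizes $\|y-\tilde\theta\|_S^2$ up to an additive error $1$.
3. Put $\hat\theta=\tilde\theta+S(y-\tilde\theta)$ and $g_n(x)=\hat\theta_{i_0}$.

So $g_n$ is a least squares fit plus a weighted sum of its residuals. The matrix $S$ takes over the role of the weights in a local averaging estimate, and $t^{-2}$ that of the number of neighbors.

**Theorem 1** *Assume (A2) and (A3). For every distribution of $X$, every $n\ge0$ and every $\delta\in(0,1]$,*
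$$\mathbf E\left(|g_n(X)-g(X)|-\delta\right)_+^2\le c\cdot\log^r(n+3)\cdot\left(\frac{\delta^{-\rho}}{n+1}+\frac{\delta^{-(2/\rho-1)_+}}{(n+1)^{1/\rho}}\right).$$
*The computation of $g_n(x)$ takes $O(N^4)$ linear calls, $N^3$ Euclidean projections onto $\mathcal S$ (which are semidefinite programs), and polynomially many further operations.*

Errors smaller than $\delta$ are not charged here. The margin condition makes them harmless for classification.

**Theorem 2** *Assume (A1), (A2) and (A3). Define $\beta$ by (6), and let $f_n$ be the plug-in rule of the above estimate with $\delta=n^{-1/\beta}$. Then for $n\ge2$*
$$\mathcal E(f_n)\le c\cdot\log^r(n)\cdot n^{-\frac{1+\alpha}\beta}.$$

Condition (2) allows $g$ to vanish with positive probability. If this is excluded, the rate improves for $\rho>1$. Put
$$\beta_0=\max\{2,\rho\}+\alpha+\rho .$$

**Theorem 3** *Assume (A1), (A2), (A3) and $\mathbf P\{g(X)=0\}=0$. There is a rule, computed by $O(n\log n)$ evaluations of estimates as above, such that for $n\ge2$*
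$$\mathcal E(f_n)\le c\cdot\log^r(n)\cdot n^{-\min\left\{\frac{1+\alpha}{\beta_0},\frac1\rho\right\}}.$$

Both exponents are optimal, even with arbitrary convex calls and unlimited computation between the calls.

**Theorem 4** *For every $\eta>0$ there is $\zeta>0$ such that the following holds for all large $n$. For each rule with $\exp(n^\zeta)$ calls there are a class $\mathcal G$, an oracle for it, and a distribution of $(X,Y)$ with $X$ uniform on $[0,1]$, such that (A1), (A2) and (A3) hold and*
$$\mathcal E(f_n)\ge n^{-\frac{1+\alpha}\beta-\eta}.$$
*If $\mathbf P\{g(X)=0\}=0$ is also required, the same is true with $\min\{(1+\alpha)/\beta_0,1/\rho\}$ in place of $(1+\alpha)/\beta$.*

Finally we remove the oracle. We call a class *explicit* if its domain is a finite set divided into blocks, and the class is the product over the blocks of convex hulls of listed rational vectors. A linear call is then answered by scanning the lists.

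The planted clique conjecture (cf. Berthet and Rigollet (2013)) concerns the random graph on $N$ vertices with edge probability $1/2$. It states that for no $\zeta>0$ can a randomized polynomial time test, with error probabilities tending to zero, detect whether a clique has been added on $\lceil N^{1/2-\zeta}\rceil$ uniformly chosen vertices.

**Theorem 5** *Let $\rho>1$ and put*
$$\bar\rho=\min\{\rho,2\},\qquad\alpha'=\min\left\{\alpha,\frac{\rho}{2-\bar\rho}\right\},\qquad\beta_1=2+\alpha+\rho+(\bar\rho-1)\cdot\alpha',$$
*where $\rho/0=\infty$. Consider a randomized polynomial time algorithm which computes $f_n(x)$ from $\mathcal D_n$, $x$ and the description of an explicit class. If for some $\eta>0$ it satisfies*
$$\mathcal E(f_n)=O\left(n^{-\frac{1+\alpha}{\beta_1}-\eta}\right)$$
*uniformly under (A1), (A2) and (A3), then the planted clique conjecture is false.*

**Remark 1.** For all $\rho>1$ and $\alpha>0$ we have $\beta_1>2+\alpha+\rho$, so under the conjecture the rate (5) is out of reach in this whole range. If $1<\rho\le2$ and $\alpha(2-\rho)\le\rho$, then $\beta_1=\beta$ and Theorem 5 matches Theorem 2. For the remaining parameters we do not know the best exponent for explicit classes.

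**Remark 2.** For $\rho>2$ least squares estimates can have an $L_2$ error of order $n^{-1/\rho}$ instead of the minimax order $n^{-2/(2+\rho)}$ (Birgé and Massart (1993)). By (3) and Theorem 4, no regression estimate with polynomially many calls improves the exponent $1/\rho$ for all convex classes.

**Remark 3.** Theorems 4 and 5 concern the worst class with a given entropy, and particular classes can be easier. For $p\le1$ and $\alpha\cdot(d/p-1)>1$ the rate of Kohler and Krzyżak (2007) is faster than $n^{-(1+\alpha)/\beta}$. Hence such a rate for an efficient rule cannot be derived from convexity and entropy alone.

**Remark 4.** The usual variance bound for empirical risk minimization needs $\mathbf P\{g(X)=0\}=0$. We verify in Section 3.6 that exhaustive search attains (5) without this condition. The gaps above are therefore purely computational.

## 3 Proofs

### 3.1 Proof of Theorem 1

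We use Pisier's $K$-convexity inequality (Pisier (1989), Chapter 2, together with John's theorem). If $\|\cdot\|$ is any norm on a subspace $E$ of $\mathbb R^N$, $F:\mathbb R^N\to E$ is bounded and measurable, and $B=\mathbf E\{F(G)G^T\}$, then
$$\mathbf E\|BG\|^2\le\Gamma^2\cdot\mathbf E\|F(G)\|^2,\qquad\Gamma=c_0\log(N+1),\tag{7}$$
where $c_0$ is an absolute constant.

**Lemma 1** *For $0<t\le1$ we have $\min_{S\in\mathcal S}\Omega(S)\le\omega$, where*
$$\omega=c\cdot\log^3(N+1)\cdot\left(t^{-\rho}+N^{1-1/\rho}\,t^{-(2/\rho-1)_+}\right).$$

**Proof.** The value $\Omega(S)$ is the supremum of
$$\mathbf E\{16\langle G,F(G)\rangle_S-\|F(G)\|_S^2\}\tag{8}$$
over measurable $F:\mathbb R^N\to L$. This expression is affine in $S$ and concave in $F$, and $\mathcal S$ is compact and convex. By the minimax theorem (Fan (1953)) it suffices to find, for each fixed $F$, some $S\in\mathcal S$ for which (8) is at most $\omega$.

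Let $B=\mathbf E\{F(G)G^T\}$. Since $\mathbf E\{(F(G)-BG)G^T\}=0$, we have $\mathbf E\{F(G)F(G)^T\}\succeq BB^T$. So (8) is at most
$$\Lambda(S)=\operatorname{tr}\left((I-S)(16B-BB^T)\right).$$

We first bound the singular values $s_1\ge s_2\ge\dots$ of the matrix $B_J$ formed by the rows of $B$ with indices in a set $J$. Apply (7) to the norm on the span of $L$ with unit ball $L$. By Markov's inequality, $BG\in2\Gamma L$ with probability at least $3/4$. By (A3), the set $2\Gamma L$ is covered by at most $e^j$ cubes of radius $R=4\Gamma(2A/j)^{1/\rho}$.

Restrict to the coordinates in $J$ and project onto the first $j$ left singular vectors of $B_J$. Each cube is mapped into a Euclidean ball of radius $R\sqrt{|J|}$, whose volume is at most $(2\pi eR^2|J|/j)^{j/2}$. If $s_j>0$, the image of $BG$ has a density bounded by $(2\pi s_j^2)^{-j/2}$. Therefore
$$\frac34\le e^j\left(\frac{eR^2|J|}{j\,s_j^2}\right)^{j/2},$$
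which gives
$$s_j\le c\,\Gamma\sqrt{|J|}\cdot j^{-1/2-1/\rho}.\tag{9}$$

Next let $\lambda$ be a probability vector in $\mathbb R^N$. We claim that there is a symmetric $S$ with
$$0\preceq S\preceq I,\qquad\Lambda(S)\le\omega,\qquad\sum_i\lambda_iS_{ii}\le t^2.\tag{10}$$
Number the coordinates so that $\lambda_1\ge\dots\ge\lambda_N$. For $0\le l\le\log_2N$ let $J_l=\{i\le N:2^l\le i<2^{l+1}\}$. Let $P_l$ be the orthogonal projection in $\mathbb R^{J_l}$ onto the first
$$D_l=\min\{|J_l|,\lfloor t^22^{l-1}\rfloor\}$$
left singular vectors of $B_{J_l}$. Let $S$ be block diagonal with blocks $P_l$. Then $P_0=0$, and for $l\ge1$
$$\sum_{i\in J_l}\lambda_iS_{ii}\le\lambda_{2^l}\cdot t^22^{l-1}\le t^2\sum_{i\in J_{l-1}}\lambda_i .$$
This proves the last inequality in (10).

Let $u_j$ be the $j$th left singular vector of $B_{J_l}$, extended by zeros. Then $\|B^Tu_j\|_2=s_j$, and hence $u_j^TBu_j\le s_j$. So block $l$ contributes to $\Lambda(S)$ at most
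$$\sum_{D_l<j\le|J_l|}(16s_j-s_j^2)\le\sum_{D_l<j\le|J_l|}\min\{16s_j,64\}.$$
If $\rho\ge2$, then (9) bounds this by $c\,\Gamma N^{1-1/\rho}\log(N+1)$.

If $\rho<2$, put $D=\max\{t^{-\rho},t^22^l\}$. The indices $j\le t^{-\rho}$ contribute at most $64t^{-\rho}$. The other indices exceed $D/2$, so by (9) they contribute at most
$$c\,\Gamma\,2^{l/2}D^{1/2-1/\rho}\le c\,\Gamma\,\frac{D^{1-1/\rho}}t\le c\,\Gamma\left(t^{-\rho}+N^{1-1/\rho}t^{1-2/\rho}\right).$$
The last step holds because $D$ lies between $t^{-\rho}$ and $\max\{t^{-\rho},t^2N\}$. Summing over $l$ proves (10).

The first two conditions in (10) define a compact convex set which does not depend on $\lambda$. By the minimax theorem again, this set contains a matrix with $\max_iS_{ii}\le t^2$. $\square$

We now specify the computations. Consider a convex quadratic function on $K$ or $L$ whose Hessian has norm at most $2$. Both sets have squared diameter at most $16N$, so the Frank–Wolfe method minimizes it up to an error $1$ in $64N$ steps (Jaggi (2013), Theorem 1). Each step takes at most two linear calls. This covers Step 2.

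For Step 1 start with $S_1=0$. For $k=1,\dots,N^3$ draw a new standard normal vector $G_k$, and find $v_k\in L$ which maximizes $16\langle G_k,v\rangle_{S_k}-\|v\|_{S_k}^2$ up to an error $1$. Define the affine function
$$\ell_k(S)=16\langle G_k,v_k\rangle_S-\|v_k\|_S^2$$
on symmetric matrices, and let $S_{k+1}$ be the projection of $S_k-N^{-2}\nabla\ell_k$ onto $\mathcal S$ in Frobenius norm. The output $S$ is the average of $S_1,\dots,S_{N^3}$.

Let $S^*$ minimize $\Omega$. We have $\|S^*\|_F^2\le N$ and $\mathbf E\|\nabla\ell_k\|_F^2\le cN^2$. Expanding $\|S_{k+1}-S^*\|_F^2$ and summing over $k$ gives
$$\sum_k\mathbf E\{\ell_k(S_k)-\ell_k(S^*)\}\le\frac{N^2}2\|S^*\|_F^2+\frac1{2N^2}\sum_k\mathbf E\|\nabla\ell_k\|_F^2\le cN^3 .$$
Also $\mathbf E\ell_k(S_k)\ge\mathbf E\Omega(S_k)-1$ and $\mathbf E\ell_k(S^*)\le\Omega(S^*)$. Convexity and Lemma 1 now yield
$$\mathbf E\Omega(S)\le\omega+c.\tag{11}$$

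To bound the error, consider an auxiliary experiment with $N$ independent labelled observations, in which a coin is tossed at every position, including $i_0$. Condition on $x_1,\dots,x_N$ and $S$, and put $\theta=(g(x_1),\dots,g(x_N))\in K$. The coordinates of $\xi=y-\theta$ are independent and centered. Each is bounded in absolute value by $3$ and lies in an interval of length $4$. With $v=\tilde\theta-\theta\in L$ we have
$$\hat\theta-\theta=(I-S)v+S\xi .$$

Step 2 implies $\|v\|_S^2\le2\langle\xi,v\rangle_S+1$, and hence
$$\|(I-S)v\|_2^2\le\|v\|_S^2\le2+\max_{w\in L}\left(4\langle\xi,w\rangle_S-\|w\|_S^2\right).$$
The right-hand side is convex in $\xi$. In the convex order, $\xi_i$ is dominated by three times a random sign, which is dominated by $4G_i$ because $3\sqrt{\pi/2}<4$. Replacing the coordinates one at a time, we get $\mathbf E\|(I-S)v\|_2^2\le2+\Omega(S)$.

Next, $\sum_jS_{ij}^2\le S_{ii}\le t^2$. Hoeffding's inequality gives $\mathbf P\{|(S\xi)_i|>s\}\le2e^{-s^2/(8t^2)}$, so that
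$$\mathbf E(|(S\xi)_i|-\delta)_+^2\le16t^2e^{-\log^2(n+3)/8}\le c/N.$$
Together with (11) this shows, unconditionally,
$$\mathbf E\sum_{i=1}^N(|\hat\theta_i-\theta_i|-\delta)_+^2\le2\omega+c .$$

The event $\{y_{i_0}=0\}$ has probability $1/2$. Given this event, $(\hat\theta_{i_0},\theta_{i_0})$ has the distribution of $(g_n(X),g(X))$. Since $i_0$ is uniform and independent of the rest of the auxiliary experiment, the left-hand side in Theorem 1 is at most $2(2\omega+c)/N$. $\square$

### 3.2 Proof of Theorem 2

If $f_n(x)\ne f^*(x)$ and $|g(x)|>2\delta$, then $|g_n(x)-g(x)|-\delta\ge|g(x)|/2\ge\delta$. So under (A1) every plug-in rule satisfies
$$\mathcal E(f_n)\le\bar c\cdot(2\delta)^{1+\alpha}+\frac2\delta\cdot\mathbf E(|g_n(X)-g(X)|-\delta)_+^2.\tag{12}$$
We have $\beta\ge2+\alpha+\rho$ and $\beta\ge\rho(2+\alpha)+(2-\rho)_+$. Hence for $\delta=n^{-1/\beta}$ both fractions in Theorem 1 are at most $\delta^{2+\alpha}$, and the assertion follows from (12). $\square$

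### 3.3 Proof of Theorem 3

For $\rho\le1$ the assertion is contained in Theorem 2. Let $\rho>1$ and let $n$ be large. Split the sample into $J=\lceil\log_2n\rceil$ parts of size $n'=\lfloor n/J\rfloor$. Put $\delta_j=2^{-j}$ and $R_1=\mathbb R^d$.

Let $\hat g_j$ be the estimate of Theorem 1 with parameter $\delta_j$, based on those points of part $j$ which fall in $R_j$. Its random numbers are drawn once and used for all $x$. Put
$$R_{j+1}=\{x\in R_j:|\hat g_j(x)|\le2\delta_j\}.$$
Classify by the sign of $\hat g_j$ on $R_j\setminus R_{j+1}$, and arbitrarily on $R_{J+1}$.

Write
$$q_j=\mathbf P\{X\in R_j\},\qquad e_j=\mathbf E\{(|\hat g_j(X)-g(X)|-\delta_j)_+^2\,1_{R_j}(X)\}.$$
Given $R_j$, with mass $q$, the number $k$ of points used is binomial, and $\mathbf E\{1/(k+1)\}\le1/(n'q)$. Apply Theorem 1 to the conditional distribution on $R_j$ and use Jensen's inequality. This gives
$$e_j\le\Lambda_n\left(\frac{\delta_j^{-\rho}}n+q_j^{1-1/\rho}\,n^{-1/\rho}\,\delta_j^{-(2/\rho-1)_+}\right),\qquad\Lambda_n=c\log^r n.\tag{13}$$

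If $x\in R_{j+1}$ and $|g(x)|>4\delta_j$, then $|\hat g_j(x)-g(x)|-\delta_j\ge|g(x)|/4>\delta_j$. Because $\mathbf P\{g(X)=0\}=0$, we conclude
$$q_{j+1}\le\bar c(4\delta_j)^\alpha+\frac{e_j}{\delta_j^2},\qquad\mathbf E\{|g(X)|1_{R_{j+1}}(X)\}\le\bar c(4\delta_j)^{1+\alpha}+\frac{4e_j}{\delta_j}.\tag{14}$$

Let $j_0$ be the largest $j$ with $n\delta_j^{\beta_0}\ge(\Lambda_n\log n)^\rho$, and put $C=2^\alpha(4^\alpha\bar c+1)$. We show by induction that $q_j\le C\delta_j^\alpha$ for $j\le j_0$. This is clear for $j=1$. If it holds for $j$, then (13) implies
$$e_j\le2C\Lambda_n\,\delta_j^{2+\alpha}\,(n\delta_j^{\beta_0})^{-1/\rho}\le\delta_j^{2+\alpha},\tag{15}$$
and (14) gives the claim for $j+1$.

At a point of $R_j\setminus R_{j+1}$ where $f_n\ne f^*$ we have $|\hat g_j-g|-\delta_j\ge|g|+\delta_j$. So this set contributes at most $e_j/\delta_j$ to the excess risk. By (14) and (15),
$$\mathcal E(f_n)\le c\,\delta_{j_0}^{1+\alpha}+c\,\Lambda_n\sum_{j\le j_0}n^{-1/\rho}\,\delta_j^{1+\alpha-\beta_0/\rho}.$$
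Since $n^{-1/\beta_0}\le\delta_j\le1$, each summand is at most $\max\{n^{-1/\rho},n^{-(1+\alpha)/\beta_0}\}$. Finally, $\delta_{j_0}\le c\log^r(n)\cdot n^{-1/\beta_0}$. $\square$

### 3.4 Proof of Theorem 4

We draw the regression function at random and adjoin it to a fixed convex set of small entropy. This set is chosen so that, given the data, no call is likely to notice the additional point.

**The parameters.** Let $\zeta>0$ be small, and put $\ell=n^{2\zeta}$ and $\rho_2=\max\{2,\rho\}$. We use numbers $t,\epsilon,\kappa\in(0,1]$ which satisfy
$$n\,\kappa\,\epsilon^\rho\,t^{\rho+\rho_2}=\ell^{-\rho_2-1},\tag{16}$$
and a shift $b$. There are three cases. In each of them (16) determines the remaining parameter.

| Case | Range | Choices | Value of $\kappa\epsilon t$ |
|---|---|---|---|
| I | $\rho>0$ | $\epsilon=1,\ \kappa=t^\alpha/\ell,\ b=0$ | $n^{-(1+\alpha)/\beta_0+O(\zeta)}$ |
| II | $\rho>1$ | $\kappa=1,\ \epsilon=t^\alpha/\ell,\ b=0$ | $n^{-(1+\alpha)/\beta+O(\zeta)}$ |
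| III | $\rho>1$ | $t=\ell^{-2},\ \kappa=t^\alpha/\ell,\ b=t/2$ | $n^{-1/\rho+O(\zeta)}$ |

For small $\zeta$ we have $t^{\min\{1,\rho\}}\le\ell^{-2}$ in all cases. We will prove the lower bound $\kappa\epsilon t/9$, with $g\ne0$ everywhere in cases I and III. This implies both assertions, since $\beta=\beta_0$ and $(1+\alpha)/\beta_0<1/\rho$ for $\rho\le1$.

Put
$$D=\begin{cases}\lceil100\,\ell^2t^2n\kappa\rceil&\text{if }\rho\le2,\\ \lfloor n\kappa\rfloor&\text{if }\rho>2,\end{cases}\qquad\nu=\frac{n\kappa}D,\qquad\lambda=\ell t\sqrt\nu,\qquad u=9\lambda\epsilon t .$$
For large $n$ we have $\nu\ge1$ and $\lambda\le1/10$. The number $\lambda$ is of order $1$ if $\rho\le2$, and of order $\ell t$ otherwise. In both cases (16) shows that $Du^\rho$ is of order $1/\ell$.

**The classes.** Divide $[0,\kappa)$ into $D$ cells of equal length. Identify $v\in\mathbb R^D$ with the function which equals $b+v_i$ on cell $i$ and $1$ on $[\kappa,1]$. Let $\theta$ have independent coordinates with
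$$\mathbf P\{\theta_i=t\}=\mathbf P\{\theta_i=-t\}=\epsilon/2,\qquad\mathbf P\{\theta_i=0\}=1-\epsilon .$$
Let $g$ be the function corresponding to $\theta$. With $B_q$ the unit ball of $\|\cdot\|_q$ in $\mathbb R^D$, define
$$K_0=u\,B_\infty+2t\sqrt{\epsilon\ell}\,B_2+2t\ell\,B_1,\qquad K_\theta=\operatorname{conv}(K_0\cup\{\theta\}).$$
The class $\mathcal G$ is $K_\theta$. It satisfies (A2) for large $n$, because $t\ell\to0$.

In cases I and III we have $|g|\ge t/2$ and $\kappa\le(t/2)^\alpha$, so (A1) holds. In case II, (A1) holds if $\theta$ has at most $2\epsilon D$ nonzero coordinates. Here $\epsilon D\ge c\,\epsilon(\epsilon t)^{-\rho}/\ell\ge c\ell$, so this fails with probability at most $e^{-c\ell}$.

To check (A3), let $H(s)$ be the logarithm of the covering number of $K_\theta$, and note that $K_\theta\subseteq K_0+[0,1]\cdot\theta$. Round the coordinates of a vector in $aB_q$, $q\in\{1,2\}$, towards zero to multiples of $s$. The result is $s$ times an integer vector of $\ell_1$-norm at most $(a/s)^q$, and there are at most $(2D+1)^{(a/s)^q}$ such vectors. The segment is covered by at most $1+t/s$ balls of radius $s$. Hence for $u\le s\le1$
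$$s^\rho H(4s)\le c\,\ell\log(n)\cdot\left(t^2\epsilon s^{\rho-2}+ts^{\rho-1}\right).$$

For $\rho>2$ the bracket is at most $2t$. For $\rho\le2$ we have $s\ge c\epsilon t$, so it is at most $c\,ts^{\rho-1}$. This is at most $ct$ if $\rho\ge1$, and at most $ct^\rho$ if $\rho<1$, where $\epsilon=1$. Thus $s^\rho H(4s)\le c\log(n)/\ell$ on $[u,1]$. For $s<u$ we subdivide cubes and get
$$H(4s)\le H(4u)+D\log(1+u/s)\le\left(u^\rho H(4u)+c\,Du^\rho\right)s^{-\rho}.$$
So $\sup_{s>0}s^\rho H(s)\to0$ uniformly in $\theta$, and (A3) holds for large $n$.

**The posterior distribution.** Let $n_i$ be the number of observations in cell $i$, and $T_i$ the sum of their labels $Z$. Let $E$ be the event that
$$n_i\le\ell\nu\quad\text{and}\quad|T_i|\le2tn_i+\sqrt{2\ell n_i}\qquad\text{for all }i.$$
It depends only on the data, and the inequalities of Chernoff and Hoeffding give $\mathbf P(E^c)\le3De^{-\ell}$. On $E$, for $|w|\le2t$ and large $n$,
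$$\Big|\sum_{j:\,X_j\in\text{cell }i}\log(1+wZ_j)\Big|\le2t|T_i|+4t^2n_i\le\frac{8\lambda^2}\ell+2\sqrt2\,\lambda\le3\lambda .$$

Given $\mathcal D_n$, the coordinates $\theta_i$ are independent. On $E$ their posterior probabilities differ from the prior ones by factors in $[e^{-6\lambda},e^{6\lambda}]$. Consequently
$$\frac\epsilon4\le\mathbf P\{\theta_i=w|\mathcal D_n\}\le\epsilon\quad\text{for }w\in\{-t,t\},\qquad|\mathbf E\{\theta_i|\mathcal D_n\}|\le u.\tag{17}$$
Bernstein's inequality now shows that on $E$, for each fixed $\phi\in\mathbb R^D$, with posterior probability at least $1-e^{-\ell}$,
$$\langle\phi,\theta\rangle\le u\|\phi\|_1+2t\sqrt{\epsilon\ell}\,\|\phi\|_2+2t\ell\,\|\phi\|_\infty=\max_{v\in K_0}\langle\phi,v\rangle.\tag{18}$$

**The oracle.** Fix an oracle for $K_0$. The oracle for $K_\theta$ gives the same answer whenever that answer is correct for $K_\theta$, and any correct answer otherwise. Let $f_n^0(X)$ be the output of the rule when it is run with the oracle for $K_0$.

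Each call in this run defines a convex function $\psi:\mathbb R^D\to\mathbb R$, and its answer $v$ minimizes $\psi$ on $K_0$. By the optimality condition, $\psi$ has a subgradient $-\phi$ at $v$ such that $v$ maximizes $\langle\phi,\cdot\rangle$ on $K_0$. If (18) holds for this $\phi$, then
$$\psi(w)\ge\psi(v)-\langle\phi,w-v\rangle\ge\psi(v)\qquad\text{for all }w\in K_\theta,$$
so both oracles give the same answer.

The vectors $\phi$ of this run are determined by $\mathcal D_n$, $X$ and the random numbers of the rule. The last two are independent of $(\theta,\mathcal D_n)$. A union bound over the calls gives
$$\mathbf P\{f_n(X)\ne f_n^0(X)\}\le\left(3D+\exp(n^\zeta)\right)e^{-\ell}.$$

On $E\cap\{X<\kappa\}$, by (17), either decision at $X$ has posterior expected excess loss at least $(\epsilon/4)(t/2)$. So the excess risk of $f_n^0$, averaged over $\theta$, is at least $\mathbf P(E)\cdot\kappa\epsilon t/8$. Passing to $f_n$ and discarding those $\theta$ which violate (A1) costs less than any fixed power of $1/n$. Hence some admissible $\theta$ gives $\mathcal E(f_n)\ge\kappa\epsilon t/9$. $\square$

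### 3.5 Proof of Theorem 5

Let $0<\zeta\le1/20$ be small. We construct a test for a clique of size $k=\lceil N^{1/2-\zeta}\rceil$ in a graph on $N$ vertices. A quantity is called negligible if it is smaller than every fixed power of $1/N$ for large $N$. Put
$$M=\lfloor N/3\rfloor,\qquad t=N^{-1/(2\alpha')},\qquad a=tN^{-\zeta},\qquad\kappa=a^\alpha\sqrt N,$$
$$J=\lceil t^{-\rho}N^{\bar\rho/2-1}\rceil,\qquad n=\lceil JM/(\kappa t^2)\rceil .$$
Constant factors play no role, so $a$ and $\kappa$ may be rounded down to powers of two. The definition of $\alpha'$ ensures $\kappa\le1$ and $t^{-\rho}N^{\bar\rho/2-1}\ge1$. Moreover $n\ge c\,t^{-\beta_1}$, and $n$ is polynomial in $N$.

**The class.** Fix disjoint vertex sets $V_1,V_2,V_3$ of size $M$. For a given graph and $v\in V_2$, let $h_v\in\{-1,1\}^{V_1}$ equal $1$ exactly at the neighbors of $v$. Let $\mathcal V$ consist of the $M^5$ coordinatewise products $h_{v_1}\cdots h_{v_5}$ and the $M$ unit vectors. We associate with the graph the polytope $2a\cdot\operatorname{conv}(\pm\mathcal V)$.

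The feature space consists of $J$ copies of $V_1$, which are the blocks, and one more point at which all functions equal $1$. Each block has its own graph, and $\mathcal G$ is the product of the associated polytopes. Each point of these $J$ blocks has probability $\kappa/(JM)$, and the remaining point has probability $1-\kappa$.

The entropy of one polytope at radius $s$ vanishes for $s\ge2a$. For $z=a/s>1/2$ it is at most
$$\min\{c\,z^2\log^2N,\ M\log(1+2z)\}\le c\,\log^2(N)\,N^{1-\bar\rho/2}z^\rho .$$
The first term in the minimum comes from approximating a convex combination by the average of $O(z^2\log N)$ sampled vertices (Maurey's argument), and the second from a grid. The inequality follows by treating $z\le\sqrt N$ and $z>\sqrt N$ separately. The entropy of $\mathcal G$ is therefore at most $c\log^2(N)N^{-\zeta\rho}s^{-\rho}$, and (A3) holds for large $N$.

Suppose a graph has a planted clique which meets $V_1$ in $U$ and $V_2$ in $T$. Up to a negligible probability, the clique has at least $k/4$ vertices in each $V_j$, and the mean $\bar h$ of $\{h_v:v\in T\}$ satisfies $|\bar h(i)|\le\log(N)/\sqrt{|T|}$ for all $i\notin U$. On $U$ we have $\bar h=1$. Thus
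$$\|\bar h^5-1_U\|_1\le c\,N\log^5(N)\,N^{-9/8}\le1 .$$
Since $\bar h^5$ is an average of elements of $\mathcal V$, both vectors $\pm a1_U$ belong to the polytope.

If all $J$ graphs have these properties, then for any signs $\sigma_1,\dots,\sigma_J$ the function
$$g=\sigma_b\cdot a\cdot1_{U_b}\quad\text{on block }b\tag{19}$$
satisfies (A2). It satisfies (A1) because $\kappa k/M\le a^\alpha$ for large $N$.

**The test.** Assign the input graph to a uniformly chosen block $b^*$. For the other blocks generate independent graphs with planted cliques of size $k$. For each $v\in V_3$ run the algorithm $R=\lceil\log^2N\rceil$ times. In run $j$ use new random signs $\sigma_{j,b}$ and $n$ new feature points. Outside block $b^*$ the function (19) is known, and we generate the labels from it.

Let $n_i$ be the total number of occurrences of the point $i$ of block $b^*$ in these $R$ runs. Let $P_w$ be the law of $n_i$ independent signs with mean $w$. If $i$ is adjacent to $v$, draw $n_i$ signs from $P_a$. Otherwise draw them, by rejection sampling, from the law proportional to $(2P_0-P_a)_+$. Use these signs as labels, after multiplying those of run $j$ by $\sigma_{j,b^*}$.

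Up to a negligible probability $n_i\le4R/t^2$, so $n_ia^2\le4RN^{-2\zeta}$. The likelihood ratio $dP_a/dP_0$ is at most $\exp(a\sum_lZ_l)$. By Hoeffding's inequality it exceeds $2$ only with negligible $P_a$-probability. Hence, if the edge $\{i,v\}$ is a fair coin, the law of the generated signs is within negligible total variation distance of $P_0$.

Let $f^{(j)}$ be the classifier of run $j$, and put
$$W_{v,i}=\sum_{j=1}^R\sigma_{j,b^*}\left(2f^{(j)}(b^*,i)-1\right).$$
The test reports a clique if $W_{v,i}\ge R/2$ for some $v$ and $i$. It runs in polynomial time.

**The error probabilities.** Suppose that no clique is planted, and fix $v$. Up to a negligible error, the labels in block $b^*$ are fair signs independent of everything else. The inputs of the algorithm are then independent of the signs $\sigma_{j,b^*}$, so $W_{v,i}\ge R/2$ has probability at most $e^{-R/8}$. By a union bound, the test errs with negligible probability.

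Suppose now that a clique is planted, and let $v$ be its first vertex in $V_3$. This vertex is adjacent to all of $U_{b^*}$. Its other edges to $V_1$ are fair coins which are not used in the definition of $\mathcal G$. Up to a negligible error, each run therefore receives an i.i.d. sample from a distribution (19) satisfying (A1)–(A3), and $b^*$ is independent of the class, the sets $U_b$, the signs and the samples.

Each misclassified point of a set $U_b$ adds $\kappa a/(JM)$ to the excess risk. So the expected number of misclassified points of $U_{b^*}$ in one run is
$$O\left(\frac M{\kappa a}\,n^{-\frac{1+\alpha}{\beta_1}-\eta}\right)+o(1)=O\left(k\,N^{(2+\alpha)\zeta}\,t^{\beta_1\eta}\right)+o(1).$$
This is $o(k)$ if $\zeta$ is small enough. With probability tending to one, the $R$ runs together make fewer than $Rk/16$ such errors. Since $|U_{b^*}|\ge k/4$, some $i\in U_{b^*}$ is then misclassified at most $R/4$ times, and $W_{v,i}\ge R/2$. $\square$

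### 3.6 Proof of the claim in Remark 4

We select from a covering by pairwise tests, in the manner of Birgé (2006). Let $\mathcal N$ be a minimal $\delta$-cover of $\mathcal G$ with values in $[-1,1]$, and let $g_0\in\mathcal N$ be within $\delta$ of $g$. For $h,h'\in\mathcal N$ put $\phi_{h,h'}=(h-h')\cdot1_{\{|h-h'|>4\delta\}}$ and
$$T(h,h')=\sum_{i=1}^n\phi_{h,h'}(X_i)\left(Z_i-\frac{h(X_i)+h'(X_i)}2\right)=-T(h',h).$$
Let $g_n\in\mathcal N$ minimize $\max_hT(h,g_n)$, and write $\Delta(h)=\int\phi_{g_0,h}^2\,d\mathbf P_X$.

A summand $\xi$ of $T(g_0,h)$ satisfies $|\xi|\le4$, $\mathbf E\xi\ge\Delta(h)/4$ and $\mathbf E\xi^2\le4\Delta(h)$. Hence $\mathbf Ee^{-\xi/32}\le e^{-\Delta(h)/256}$, and
$$W=\max_{h\in\mathcal N}\left(n\Delta(h)/8-T(g_0,h)\right)$$
satisfies $\mathbf EW\le32\log|\mathcal N|$. Since $T(g_0,g_n)\le\max_hT(h,g_0)\le W$, we get $n\Delta(g_n)/8\le2W$. Therefore
$$\mathbf E(|g_n(X)-g(X)|-5\delta)_+^2\le\mathbf E\Delta(g_n)\le512\,A\,\delta^{-\rho}/n.$$
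Apply (12) with $5\delta$ in place of $\delta$ and choose $\delta=n^{-1/(2+\alpha+\rho)}$. This gives the rate (5). $\square$
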